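# Cumulative Surveillance of a Faster Maneuvering Target by Many Slower Observers

Claude

*Autonomous unpublished manuscript*

**Abstract—** A team of $N$ observers seeks to maximize the total time that a faster, freely maneuvering target spends within range $R$ of the team, in open space of dimension $d\ge2$. The observers have simple motion, choose their initial positions, and know the target's past path but not its future. The order of the guaranteed observation time is determined for every speed ratio $\alpha\in(0,1)$ outside an explicit sequence $\alpha_1=1/3>\alpha_2>\cdots$. It is $\Theta(RN/(\log N)^k)$, where $k$ is the number of terms of the sequence that exceed $\alpha$. Thus a target less than three times as fast as the observers gains at most a constant factor over holding course, and a target more than three times as fast gains an unbounded factor. At the ratios $\alpha_k$, the two bounds differ by one logarithm. Consequences are given for bounded regions and turn-limited targets.

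## I. Introduction

A sensor platform that is slower than its target can watch it only briefly, so sustained surveillance must be shared by a team. Range-limited observation has been studied since Koopman's work on search [2] and the surveillance-evasion game of Lewin and Breakwell [3]. Weintraub, Von Moll, Garcia, Casbeer and Pachter [1] solved the problem of one slower observer and a target that holds course. They showed that a *Decision Line* determines whether contact is possible, and that the longest observation of a unit-speed target lasts $2R/(1-\alpha)$. They proposed three extensions: a maneuvering target, more observers, and three dimensions.

Work on teams has mostly concerned the first loss of contact. Rubio and Ruiz [4] found the exact time at which a faster evader leaves two moving disks. Braun et al. [5] obtained partial results for two pursuers and a turn-limited evader. In the discrete spy game, uninterrupted surveillance of an $n\times n$ grid requires $\Omega(n^{1+\delta})$ guards for some $\delta>0$ [6], and a fractional relaxation has been bounded by linear programming [7]. Cumulative exposure is the payoff in [8], [9], where the observer selects among prescribed positions or patrols and does not react to the evader. Evasion of *capture* by many slower pursuers is treated in [10], [11] using maneuvers on a hierarchy of scales.

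This paper keeps the payoff of [1], time within range, and treats the three extensions together. Against a known fixed course, $N$ observers in a row collect $2RN/(1-\alpha)$. The question is how much of this a maneuvering target can take away. Define

$$
\alpha_0=1,\qquad \alpha_1=\tfrac13,\qquad \alpha_{k+1}=\alpha_k\sqrt{\frac{1-\alpha_k^2}{1+3\alpha_k^2}}\quad(k\ge1). \tag{1}
$$

For observers that choose their deployment and always know the target's position, the guaranteed observation time is shown to be

$$
\Theta\!\left(\frac{RN}{(\log N)^k}\right)\qquad\text{when }\alpha_{k+1}<\alpha<\alpha_k .
$$

The constants depend on $\alpha$ and $d$, but the exponent and the thresholds are the same for all $d\ge2$.

The thresholds have a geometric origin. Observers waiting inside the Decision Line can answer a mild turn after seeing it begin. A sufficiently sharp turn can be answered only by observers that crossed the line beforehand. They must guess the length scale of the turn, which costs a factor $\log N$. Sharp turns reduce the target's mean speed, and $k$ counts how many such weaves can be nested inside one another.

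Two known ideas are used. The observers exploit the fact that a Lipschitz path is nearly straight at most places and scales, as in the stopping-time constructions of Jones [12] and David and Semmes [13]. Here the construction must be carried out causally, by slow vehicles. The target uses a variant of the inverse-square Lévy walk, whose even treatment of scales is known in search theory [14].

Section II states the game and Section III gives its geometry. Sections IV and V construct the strategies of the observers and the target. Section VI assembles the theorems, Section VII gives examples, and Section VIII concludes.

## II. Problem Formulation

The target $x$ and the observers $y_1,\dots,y_N$ follow Lipschitz paths in $\mathbb R^d$, $d\ge 2$, with

$$
|\dot x|\le1,\qquad |\dot y_i|\le\alpha,\qquad 0<\alpha<1 .
$$

The observation time is the Lebesgue measure

$$
t_{\rm obs}=\big|\{t\ge0:\ \min_i|y_i(t)-x(t)|\le R\}\big| .
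$$

Contact may be lost and regained, and simultaneous observation counts once.

A *strategy* fixes the observers' initial positions and assigns observer paths to each target path. It must be nonanticipative: target paths that agree on $[0,t]$ produce observer paths that agree on $[0,t]$. In particular, the target's position is known even when it is out of range. The guaranteed observation time is

$$
\mathcal V_N=\sup_{\text{strategies}}\ \inf_{x:\,x(0)=0}\ t_{\rm obs}.
$$

By scaling space and time, $R=1$ is assumed in all proofs. Logarithms are to base 2. The positive constants $c,C$ may change from line to line. They never depend on the paths or on the size parameters $N,\ell,L$. A $\delta$-net of a set is a finite subset that comes within $\delta$ of each of its points.

## III. Decision Line and Break Speed

Suppose the target has velocity $V=ve$, with $|e|=1$ and $v>\alpha$. The positions from which it can be intercepted form a cone about $e$ of half-angle $a$, where $\sin a=\alpha/v$. The boundary of this cone is the Decision Line of [1].

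**Definition 1.** The *break speed* is $H(v)=\infty$ for $0\le v\le\alpha$, and otherwise

$$
H(v)=\sqrt{v^2+\frac{4\alpha^2}{\cos^2a}}=v\sqrt{\frac{v^2+3\alpha^2}{v^2-\alpha^2}} .
$$

**Lemma 1.** *The minimum of $H$ is $H(\sqrt3\,\alpha)=\alpha/\alpha_1$. The function $H$ increases on $[\sqrt3\,\alpha,\infty)$, and $H(\alpha/\alpha_k)=\alpha/\alpha_{k+1}$ for $k\ge1$.*

*Proof.* With $q=v^2-\alpha^2$, one has $H^2=q+5\alpha^2+4\alpha^4/q$. This has its minimum $9\alpha^2$ at $q=2\alpha^2$ and increases afterward. The last claim is (1). ∎

The next lemma says that a target which keeps its forward progress, and stays below the break speed, can be intercepted from inside the cone.

**Lemma 2.** *Let $V=ve$ with $0\le v\le1$, and let $0\le\bar v<H(v)$. There are $\zeta\in(0,\alpha/2]$ and a finite set $\mathcal F\ni(1,V)$ of pairs $(\lambda,w)$, with $\lambda>0$ and $|w-V|\le\alpha-\zeta$, such that*

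$$
|W|\le\bar v+\zeta,\ \ W\cdot e\ge v-\zeta\quad\Longrightarrow\quad |W-\lambda w|\le\alpha-\zeta\ \text{ for some }(\lambda,w)\in\mathcal F .
$$

*Proof.* First let $|W|\le\bar v$ and $W\cdot e\ge v$. There is $\lambda>0$ with

$$
|W-\lambda V|-\alpha\lambda<\alpha .
$$

For $v\le\alpha$, every large $\lambda$ works. For $v>\alpha$, write $p=W\cdot e$ and $q=|W-pe|$. Then $q\cos a<2\alpha$, and the choice $\lambda v=p+q\tan a$ makes the left side equal to $q\cos a-p\sin a<\alpha$.

The vector $w=V+(W-\lambda V)/(1+\lambda)$ now satisfies $|w-V|<\alpha$ and $|W-\lambda w|<\alpha$. The vectors $W$ under consideration form a compact set. Hence finitely many pairs serve a neighborhood of this set with a uniform margin, which gives $\zeta$. By rotation, $\zeta$ is independent of $e$. ∎

## IV. Observer Strategy

### A. Teams

Let $\ell=2^m$ with $m\ge0$ an integer. A *team for length $\ell$* is a strategy on $[0,\ell]$, with a fixed initial formation, for targets with $|x(0)|\le\ell$. The formation is taken to lie within $4\ell$ of the origin, since other observers cannot make contact.

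A team for length $h$ is *in place* for $[\tau,\tau+h]$ if, at time $\tau$, it occupies its formation translated to a center within $h$ of $x(\tau)$. It then plays its translated strategy on that interval.

**Definition 2.** Property $P(v,k)$ holds if there are $c,C>0$ with the following property. For every $\ell=2^m$, some team of at most $C\ell(m+1)^k$ observers collects observation time at least $c\ell$ whenever

$$
|x(0)|\le\ell,\qquad |x(\ell)-x(0)|\ge v\ell .
$$

The property is preserved when $v$ or $k$ increases, and it is vacuous for $v>1$. The aim is to lower $v$ to zero in small steps.

### B. Observation Phase: Cells

Fix $\ell=2^m$, $\zeta\in(0,\alpha/2]$ and $\eta\in(0,1)$. Let $U=(x(\ell)-x(0))/\ell$. A *guess* is a pair $(p,V)$ with $|V|\le1$. It is *correct* if

$$
|x(0)-p|\le\eta\ell,\qquad |U-V|\le2\eta .
$$

Separate observers will be assigned to each guess in a list of bounded size, so only a correct guess needs analysis.

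The observers compute a virtual *tracker* $g$ from

$$
\dot g=V+\zeta\,\frac{x-g}{\max(1,|x-g|)},\qquad g(0)=p .
$$

The right side is Lipschitz in $g$, so the solution is unique and nonanticipative. The error $D=|x-g|$ is 3-Lipschitz.

Put $B=200/\zeta$. A *far cell* is a maximal dyadic interval $J\subset[0,\ell]$ with $|J|\ge1$ on which $D\ge B|J|$. The remaining unit intervals are *near cells*. The cells partition $[0,\ell]$. Since $D(0)<B\ell$, each far cell has a parent that violates the defining inequality. Therefore

$$
Bh\le D\le3Bh\ \text{ on a far cell of length }h,\qquad D\le B+3\ \text{ on a near cell}. \tag{2}
$$

Let $\tilde x$ interpolate $x$ linearly on each cell, and put $u=\dot{\tilde x}$. The *speed* of a cell is the value of $|u|\le1$ on it. On a cell of length $h$, $|\tilde x-x|\le h$.

**Lemma 3.** *If the near cells have total length $\ell_{\rm near}$, then*

$$
\int_0^\ell|u-V|\,dt\ \ge\ \tfrac{\zeta}{2}\ell-\tfrac{3\zeta}{2}\ell_{\rm near}-\eta\ell .
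$$

*Proof.* Let $f=|\tilde x-g|$. On a far cell, the cosine of the angle between $\tilde x-g$ and $x-g$ is at least $(D-h)/(D+h)\ge1/2$. Hence $\dot f\le|u-V|-\zeta/2$ there. On a near cell, $\dot f\le|u-V|+\zeta$. Integrate, using $f(0)\le\eta\ell$ and $f(\ell)\ge0$. ∎

**Lemma 4.** *(a) With $C\ell$ observers, every near cell can be observed in full.*

*(b) Suppose that a team of at most $nh$ observers is given for each length $h=1,2,4,\dots,\ell$, where $n$ is a positive integer. With $Cn\ell(m+1)$ observers, these teams can be put in place for every far cell. The constant $C$ is independent of $n$.*

*Proof.* For a time $\tau$ and an offset $q$ fixed in advance, the path $g(t)+(\tau-t)V+q$ has a fixed starting point and speed at most $\zeta$. It reaches $g(\tau)+q$ at time $\tau$. So any formation can be delivered about $g(\tau)$.

For (a), at each integer $\tau\in[0,\ell)$ deliver a 1-net of the ball of radius $B+4$ about $g(\tau)$, and let it stand still.

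For (b), take each dyadic interval $[\tau,\tau+h]\subset[0,\ell]$ with $h\ge1$, and each $q$ in a 1-net of the ball of radius $3B$. Deliver a team centered at $g(\tau)+hq$. Each of the $m+1$ lengths uses at most $Cn\ell$ observers. Both claims follow from (2). ∎

### C. Approach Phase: Reserves

Lemma 4(b) pays a logarithm because it prepares for every scale. For certain cells, this cost can be avoided by dispatching observers only when needed.

Let $v,\bar v,V=ve,\zeta,\mathcal F$ be as in Lemma 2. Define

$$
\psi(W)=W\cdot e-\tfrac2\zeta\,(|W|-\bar v)_+,\qquad \Phi(t)=\int_0^t\big(\psi(u)-v+\zeta\big)\,dt' .
$$

A *record time* is a time $t$ with $\Phi(t)=\max_{[0,t]}\Phi$.

**Definition 3.** A far cell $[\tau,\tau+h]$ is *accessible* if it contains a record time and $\tau\ge4\eta\ell/\zeta$.

**Definition 4.** Put $j_*=\lceil12B/\zeta\rceil$ and $B'=3B+3j_*$. An *alarm* is a pair $(t,h)$ with $h\in\{1,2,4,\dots,\ell\}$, $t\in h\mathbb Z\cap[0,\ell)$, and $4h\le D(t)\le B'h$.

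An alarm is recognized at time $t$.

**Lemma 5.** *For every accessible cell $[\tau,\tau+h]$, there are an integer $j\in[50/\zeta,\,j_*]$ and a pair $(\lambda,w)\in\mathcal F$ such that, with $s=jh$ and $t=\tau-s$, the pair $(t,h)$ is an alarm and*

$$
|x(\tau)-g(t)-\lambda sw|\le(\alpha-\zeta/2)s . \tag{3}
$$

*Proof.* Let $j$ be the least positive integer for which $j=j_*$ or $D(\tau-jh)\le\zeta jh/4$. The time $\tau$ is a positive multiple of $h$, and $D(0)\le\zeta\tau/4$. Hence $t\ge0$.

If $j<j_*$, then $Bh\le D(\tau)\le D(t)+3jh\le4jh$. So in all cases $j\ge B/4=50/\zeta$. By minimality,

$$
D(t)\ge D(t+h)-3h>\big(\zeta(j-1)/4-3\big)h\ge4h .
$$

Also $D(t)\le D(\tau)+3s\le B'h$. Thus $(t,h)$ is an alarm.

If $j=j_*$, then $D(\tau)\le3Bh\le\zeta s/4$, while $|g(\tau)-g(t)-sV|\le\zeta s$. Since $\zeta\le\alpha/2$, the pair $(1,V)$ satisfies (3).

If $j<j_*$, then $D(t)\le\zeta s/4\le3Bh$. By (2), a cell containing $t$ has length at most $3h$. Let $\tau'\in[\tau,\tau+h]$ be a record time, and let $W$ be the mean of $u$ on $[t,\tau']$. Since $\psi$ is concave and $\Phi(\tau')\ge\Phi(t)$, Jensen's inequality gives $\psi(W)\ge v-\zeta$. As $|W|\le1$, this implies $W\cdot e\ge v-\zeta$ and $|W|\le\bar v+\zeta$. Take $(\lambda,w)$ from Lemma 2.

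The bounds $|\tilde x(t)-x(t)|\le3h$, $|\tilde x(\tau')-x(\tau)|\le h$ and $\tau'-\tau\le h$ give $|x(\tau)-x(t)-sW|\le5h$. So the left side of (3) is at most $5h+\zeta s/4+(\alpha-\zeta)s$. Finally, $5h\le\zeta s/4$. ∎

**Lemma 6.** *Given teams as in Lemma 4(b), $Cn\ell$ observers can put them in place for all accessible cells, except cells of total length at most $\eta\ell/2$. The constant $C$ is independent of $n$.*

*Proof.* A *type* is a tuple $(j,\lambda,w,q)$. Here $j$ and $(\lambda,w)$ range as in Lemma 5, and $q$ lies in a fixed 1-net of the ball of radius $B'+j_*$. There are boundedly many types, and each has its own reserve.

*The reserve.* Put $i=\lceil\lambda j\rceil\ge1$, and let $M$ be a large constant integer. For each integer $\theta\in[0,(i+2)\ell)$, let $M$ squads of $n$ observers follow the path

$$
g(t)+(\theta-t)w .
$$

Their speed is at most $\zeta+|V-w|\le\alpha$. The reserves contain at most $CMn\ell$ observers in total.

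*Dispatch.* At each alarm $(t,h)$, each type requests one squad for every integer $\theta$ in the block

$$
Q=[t+ih,\ t+(i+1)h).
$$

Simultaneous alarms are handled in a fixed order. The request is granted if every such $\theta$ has a squad left. In that case $nh$ observers leave the reserve. They fly straight to the formation of the team for length $h$ centered at $g(t)+hq$, wait until time $t+jh$, and play its strategy. If the formation cannot be reached in time, they stop.

Consider an accessible cell. Take $j,\lambda,w,t$ from Lemma 5. Since $|x(\tau)-g(t)|\le(B'+j_*)h$, some $q$ puts the center within $h$ of $x(\tau)$. The formation then lies within $5h$ of $x(\tau)$. Since $|w|\le2$, the requested squads start within $4h$ of $g(t)+\lambda sw$. By (3), each observer must travel at most $(\alpha-\zeta/2)s+9h\le\alpha s$. So the team is in place if this request is granted.

*Refusals.* For an alarm $(t,h)$, one has $h\le D\le(B'+3)h$ on $[t,t+h)$. Each time therefore lies in boundedly many such intervals, and the sum of $h$ over all alarms is at most $C\ell$. Fix a type, and let $E$ be the set of points lying in at least $M$ of its blocks. Then $|E|\le C\ell/M$.

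If the request at $(t,h)$ is refused, some $\theta\in Q$ belongs to the blocks of $M$ alarms $(t',h')$ with $t'\le t$. For each of them,

$$
(i+1)h'>\theta-t'\ge\theta-t\ge ih .
$$

Hence $h'>h/2$, and so $h'\ge h$. Blocks are dyadic intervals, so all these blocks contain $Q$. Thus $Q\subset E$.

The interval $[t+jh,t+(j+1)h]$ lies within distance $(i+j)h$ of $Q$. It is therefore contained in the concentric $(2i+2j+1)$-fold enlargement of a component of $E$. Summing over components and types, the cells with refused requests have total length at most $C\ell/M$. Choose $M\ge2C/\eta$. ∎

### D. Lowering the Speed

Call a cell *useful* if it is near, or has speed greater than $\bar v$, or is accessible with speed at least $v+\eta$.

**Lemma 7.** *If $\eta$ is small enough in terms of $\zeta$, the useful cells have total length at least $\eta\ell$.*

*Proof.* Suppose not. In this proof $C$ depends only on $\zeta$. Since $\psi(u)=u\cdot e$ outside the useful cells and $U\cdot e\ge v-2\eta$,

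$$
\Phi(\ell)\ge(\zeta-C\eta)\ell .
$$

Let $G$ be the set of record times. The running maximum of $\Phi$ is Lipschitz, is locally constant off $G$, and equals $\Phi$ on $G$. Hence $\Phi(\ell)\le\int_G\dot\Phi$, as in Riesz's rising sun lemma.

Let $X$ be the union of the useful cells and the cells that start before $4\eta\ell/\zeta$. A far cell starting at $\tau$ has length at most $D(\tau)\le\eta\ell+3\tau$, so $|X|\le C\eta\ell$.

A time in $G\setminus X$ lies in an accessible cell that is not useful. There $|u|<v+\eta$, and so $\dot\Phi\le\zeta+\eta$. Everywhere, $\dot\Phi\le2$. It follows that $|G\setminus X|\ge(1-C\eta)\ell$, and hence $\int|u|^2\le(v^2+C\eta)\ell$. Therefore

$$
\int_0^\ell|u-V|^2=\int_0^\ell|u|^2-2\ell\,U\cdot V+\ell v^2\le C\eta\ell .
$$

By the Cauchy–Schwarz inequality, $\int|u-V|\le\sqrt{C\eta}\,\ell$. Since $\ell_{\rm near}<\eta\ell$, this contradicts Lemma 3 for small $\eta$. ∎

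**Lemma 8.** *Let $0\le v\le1$ and $0\le\bar v<H(v)$. Assume either that $\bar v=1$, or that $k\ge1$ and $P(\bar v,k-1)$ holds. Then there is $\eta>0$ such that $P(v+\eta,k)$ implies $P(v-\eta,k)$.*

*Proof.* Take $\zeta$ from Lemma 2 and $\eta$ from Lemma 7. One team from $P(v+\eta,k)$ handles targets with $|U|\ge v+\eta$.

For targets with $v-\eta\le|U|<v+\eta$, use all guesses $(p,ve)$, with $p$ in an $\eta\ell$-net of the ball of radius $\ell$ and $e$ in an $\eta$-net of the unit sphere. There are boundedly many guesses, and one is correct. For each guess, deploy three groups:

1. the observers of Lemma 4(a);
2. if $\bar v<1$, the teams from $P(\bar v,k-1)$, delivered by Lemma 4(b);
3. the teams from $P(v+\eta,k)$, delivered by Lemma 6.

Each group has at most $C\ell(m+1)^k$ observers. For the correct guess, a fixed fraction of every useful cell is observed, except for cells of total length at most $\eta\ell/2$. By Lemma 7, the observation time is at least $c\ell$. ∎

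## V. Target Strategy

The target follows a random path chosen without reference to the observers. On each bounded time interval this path has finitely many possible values, so strategies need no measurability assumption.

### A. A Single Zigzag

**Definition 5.** Let $A>0$, and let $L,b$ be positive integers. A *zigzag with unit $b$* is a continuous random function $Z$ with $Z(0)=0$, made of consecutive *legs* of slope $\pm1$. Each leg independently draws a *class* $m\in\{1,\dots,L\}$ with probability $\kappa m^A2^{-m}$, where $\kappa$ is the normalizing factor. Its duration is uniform on the integers in $[2^mb,2^{m+1}b)$. Its slope is $-1$ if the earlier legs of the same class have positive total displacement, and $+1$ otherwise.

The displacement due to class $m$ never exceeds $2^{m+1}b$ in absolute value. So the classes up to $m$ together contribute less than $2^{m+2}b$ to $|Z|$, and $|Z|<2^{L+2}b$.

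**Lemma 9.** *Let $H(v)<v'\le1$, let $\beta=\sqrt{v'^2-v^2}$, and let $e,n$ be orthonormal. There are $A,C$ such that the following holds for all large $L$ and all $b$.*

*From the start of some leg onward, let $X$ move with velocity $ve+\beta\dot Zn$, and let an observer $y$ respond nonanticipatively. Suppose $|y-X|\ge2^Lb$ at that start. Conditionally on the earlier legs, the probability that $|y-X|\le b$ at some later time is at most $C/L$.*

*Proof.* Measure space and time in units of $b$. Put $z=y-X$, which is 2-Lipschitz, and call a time with $|z|\le1$ a *hit*.

The quantity $z\cdot e$ decreases at rate at least $v-\alpha$. So once $|z|=r\ge1$, no hit occurs more than $\Gamma r$ later, where $\Gamma=2/(v-\alpha)$.

Let $n_\pm=-e\sin a\pm n\cos a$ be the outward normals of the Decision Line. Then

$$
\frac{d}{dt}\,z\cdot n_\pm=(\dot y\cdot n_\pm+\alpha)\mp\beta\cos a\,\dot Z,\qquad 0\le\dot y\cdot n_\pm+\alpha\le2\alpha . \tag{4}
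$$

The hypothesis $v'>H(v)$ says that $\gamma=\beta\cos a-2\alpha>0$. Put

$$
r_0=\max\{(128/\gamma)^2,2\Gamma\},\qquad r_1=\frac{\gamma2^L}{12\Gamma}.
$$

For large $L$, $r_1>r_0$. Let $\phi(r)=1/\log r$ on $[r_0,r_1]$, extended continuously by constants on both sides.

Call the start of a leg, at distance $r=|z|$, *exposed* if $r\le r_0$ or $\max_\pm z\cdot n_\pm\ge\gamma r/4$.

*Step 1: After an exposed start, the probability of a hit is at most $C\phi(r)$.*

This is trivial for $r\le r_0$, so let $r>r_0$. By (4), a hit requires $Z$ to change by at least $\gamma r/4-1\ge\gamma r/8$ within time $\Gamma r$. Choose $m$ with $2^{m+3}\le\gamma r/8<2^{m+4}$, so that $m\ge\frac12\log r$. The classes up to $m$ cannot produce this change. Hence a leg of class greater than $m$ must start within time $\Gamma r$, which is impossible if $m\ge L$.

For $m<L$, let $\nu$ count the legs that start in this period, and let $\xi$ denote a leg duration. Wald's identity gives

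$$
\mathbb E\nu\cdot\mathbb E\min(\xi,2^{m+1})\le\Gamma r+2^{m+1}\le C2^m .
$$

Moreover,

$$
\mathbb E\min(\xi,2^{m+1})\ge\frac{\kappa m^{A+1}}{A+1},\qquad \Pr(\text{class}>m)\le C\kappa m^A2^{-m}.
$$

By Wald's identity again, the expected number of these legs with class greater than $m$ is at most $C/m\le C\phi(r)$. Here $C$ may depend on $A$.

*Step 2: A leg with an unexposed start contains no hit.*

On a leg of slope $\pm1$, (4) shows that $z\cdot n_\pm$ decreases at rate at least $\gamma$. After time $s$ on the leg,

$$
|z|\ge\max\{r-2s,\ \gamma(s-r/4)\}\ge\gamma r/12>1 . \tag{5}
$$

If the leg has duration $\xi\ge\Gamma r$, no later hit is possible either. Call such a leg *decisive*.

*Step 3: For a suitable $A$, the distance $r'$ at the end of a leg with an unexposed start satisfies*

$$
\mathbb E[\phi(r');\ \xi<\Gamma r]\le\phi(r). \tag{6}
$$

If $\Gamma r>2^L$, then $r,r'\ge r_1$ by (5), and (6) is immediate.

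Otherwise put $m=\lceil\log(\Gamma r)\rceil$, so that $m\le\min(L,2\log r)$. By (5) and the derivative of $\phi$,

$$
\phi(r')-\phi(r)\le\frac{C_0\,\xi}{r\log^2r},
$$

where $C_0$ depends only on $\gamma$. Also,

$$
\mathbb E[\xi;\ \xi<\Gamma r]\le2\kappa\sum_{j<m}j^A\le\frac{2\kappa m^{A+1}}{A+1},\qquad \Pr(\xi\ge\Gamma r)\ge\frac{\kappa m^A}{2\Gamma r}.
$$

Since $\phi(r)\ge1/\log r$, the left side of (6) minus the right side is at most

$$
\frac{\kappa m^A}{r\log r}\left(\frac{4C_0}{A+1}-\frac1{2\Gamma}\right).
$$

This is negative for $A=8C_0\Gamma$.

*Conclusion.* Evaluate $\phi(|z|)$ at successive leg starts. Replace it by zero after a decisive leg, and stop at the first exposed start. By (6), this is a nonnegative supermartingale, and its initial value is $1/\log r_1\le C/L$. By Step 2, a hit requires an exposed start before any decisive leg. Optional stopping and Step 1 give the result. ∎

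### B. Nested Zigzags

**Lemma 10.** *Let $k\ge1$ and $\alpha<\alpha_k$. For every large $L$, there is a random planar target path such that every strategy of $N$ observers has*

$$
\mathbb E\,t_{\rm obs}\le C\big(2^{5kL}+N/L^k\big).
$$

*The path has a constant speed $v_k<1$, independent of $L$, and turns only at integer times. It stays within $2^{5kL}$ of a uniform motion of speed $\sqrt3\,\alpha$.*

*Proof.* By Lemma 1 and continuity, there are speeds

$$
v_0=\sqrt3\,\alpha<v_1<\dots<v_k<1\qquad\text{with}\qquad v_j>H(v_{j-1}).
$$

For $1\le j\le k$, put

$$
\beta_j=\sqrt{v_j^2-v_{j-1}^2},\qquad b_j=2^{5L(k-j)},\qquad \rho_{j-1}=4^Lb_j .
$$

Also put $\rho_k=1$ and $\Gamma=2/(v_0-\alpha)$.

*Construction.* Index velocities in a fixed plane by words in the signs $\pm$. Let $|V_\emptyset|=v_0$. For a word $\omega$ of length $j-1$, choose a unit vector $n_\omega\perp V_\omega$ and set $V_{\omega\pm}=V_\omega\pm\beta_jn_\omega$. Attach to $\omega$ an independent *level-$j$* zigzag $Z_\omega$ with unit $b_j$, taking $A$ from Lemma 9 for the speeds $v_{j-1},v_j$.

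Let $x_0(t)=tV_\emptyset$, with constant *state* $\emptyset$. Given $x_{j-1}$, let $c_\omega(t)$ be the time it has spent in state $\omega$, and define

$$
x_j(t)=x_{j-1}(t)+\beta_j\sum_{|\omega|=j-1}Z_\omega(c_\omega(t))\,n_\omega .
$$

The state of $x_j$ is the state $\omega$ of $x_{j-1}$ followed by the current slope of $Z_\omega$. States are taken to be right-continuous. In state $\omega\pm$, the velocity of $x_j$ is $V_{\omega\pm}$. The target follows $x_k$.

For large $L$,

$$
|x_j-x_{j-1}|\le2^{k+L+2}b_j\le\rho_{j-1}/2,\qquad \rho_j\le b_j\le\rho_{j-1}/2 . \tag{7}
$$

Hence $|x_k-x_0|\le\rho_0\le2^{5kL}$, and the path has the stated form.

Fix one observer $y$, and let $S_j=\{t:|y(t)-x_j(t)|\le\rho_j\}$. By (7), $S_k\subset\dots\subset S_0$. This observer's observation time is $|S_k|$.

*Step 1: $|S_k|\le C$ always.*

The set $S_0$ has diameter at most $\Gamma\rho_0$. If $x_{j-1}$ has constant state $\omega$ on an interval $I$, then the component of $y-x_j$ along $V_\omega$ decreases at rate at least $v_0-\alpha$ there. So

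$$
\operatorname{diam}(S_j\cap I)\le\Gamma\rho_j . \tag{8}
$$

For $j\ge2$ and large $L$, an interval of length $\Gamma\rho_{j-1}$ is shorter than every leg of level at most $j-1$. The state of $x_{j-1}$ therefore changes at most $2^k$ times in it. By induction, $S_j$ is covered by boundedly many intervals of length $\Gamma\rho_j$.

*Step 2: Each level is passed with probability at most $C/L$.*

Let $\sigma_j=\min S_j$, with $\min\emptyset=\infty$. When these times are finite, put

$$
I_0=[\sigma_0,\sigma_0+\Gamma\rho_0],\qquad I_j=I_{j-1}\cap[\sigma_j,\sigma_j+\Gamma\rho_j].
$$

Define events $E_0=\{0<\sigma_0<\infty\}$ and

$$
E_j'=E_{j-1}\cap\{\sigma_j<\infty\},\qquad E_j=E_j'\cap\{x_j\text{ has constant state on }I_j\}.
$$

By (8) and induction, $S_j\subset I_j$ on $E_j'$.

Condition on all zigzags of levels other than $j$, and on the level-$j$ legs begun by time $\sigma_{j-1}$. By nonanticipativity, $\sigma_{j-1}$ is a stopping time for this information. The information determines $E_{j-1}$ and $I_{j-1}$, and the unused level-$j$ legs remain independent with their original law.

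On $E_{j-1}$, the path $x_j$ is driven throughout $I_{j-1}$ by a single zigzag $Z_\omega$. At time $\sigma_{j-1}>0$ one has $|y-x_{j-1}|=\rho_{j-1}$, so $|y-x_j|\ge4^Lb_j/2$. The current leg has at most $2^{L+1}b_j$ left to run, and during that time the distance stays above $2^Lb_j$.

Apply Lemma 9 from the next leg. For this purpose, continue the zigzag and freeze the observer after $I_{j-1}$. Since $S_j\subset I_{j-1}$ and $\rho_j\le b_j$,

$$
\Pr(E_j')\le(C/L)\Pr(E_{j-1}). \tag{9}
$$

*Step 3: Encounters at corners are rare.*

Let $1\le j<k$, and keep the same conditioning. On $E_j'\setminus E_j$, the leg of $Z_\omega$ in progress at $\sigma_j$ ends in $I_{j-1}\cap(\sigma_j,\sigma_j+\Gamma\rho_j]$. By Step 2, this leg began after $\sigma_{j-1}$. It is one of the first $\Gamma4^L$ legs to do so.

Fix one of these legs, and condition also on the earlier legs and on its class. This fixes its slope. Let $\sigma'$ be the first entrance into $S_j$ during this leg, if there is one, when the leg is given its largest possible duration. By nonanticipativity, $\sigma_j=\sigma'$ whenever $\sigma_j$ falls in the actual leg.

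The duration is uniform on at least $b_j$ consecutive integers. So the leg ends in $I_{j-1}\cap(\sigma',\sigma'+\Gamma\rho_j]$ with probability at most $(\Gamma\rho_j+1)/b_j\le C8^{-L}$. Summing over the legs,

$$
\Pr(E_j'\setminus E_j)\le C2^{-L}. \tag{10}
$$

*Conclusion.* If $S_k$ contains a time later than $\Gamma\rho_0$, then $E_0$ occurs and every $\sigma_j$ is finite. By (9) and (10), this has probability at most

$$
\Pr(E_k')+\sum_{1\le j<k}\Pr(E_j'\setminus E_j)\le C/L^k .
$$

Count all of $[0,\Gamma\rho_0]$ as observed, use Step 1 for later times, and sum over the observers. ∎

## VI. Complete Solution

**Theorem 1.** *Let $d\ge2$, $0<\alpha<1$, and let $k\ge0$ be an integer. There are $c,C>0$, depending only on $\alpha,d,k$, such that for all $N\ge2$:*

*(a) if $\alpha>\alpha_{k+1}$, then $\mathcal V_N\ge cRN/(\log N)^k$;*

*(b) if $\alpha<\alpha_k$, then $\mathcal V_N\le CRN/(\log N)^k$.*

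*In particular, $\mathcal V_N=\Theta(RN/(\log N)^k)$ for $\alpha_{k+1}<\alpha<\alpha_k$.*

*Proof.* An observer standing at the origin gives $\mathcal V_N\ge1$. Along a straight unit-speed course, each observer is in range for at most $2/(1-\alpha)$, so $\mathcal V_N\le2N/(1-\alpha)$. This settles bounded $N$, and also (b) for $k=0$.

For (b) with $k\ge1$, apply Lemma 10 with $L=\lfloor(\log N)/(10k)\rfloor$. Then $2^{5kL}\le\sqrt N$. Against any strategy, some path has observation time at most the expectation.

For (a), it is first shown that $P(0,k)$ holds. Suppose it fails. Then $P(0,j)$ fails for all $0\le j\le k$. Define

$$
v^*_{-1}=1,\qquad v_j^*=\inf\{v\ge0:P(v,j)\}\in[0,1].
$$

These numbers satisfy

$$
H(v_j^*)\le v^*_{j-1}\qquad(0\le j\le k). \tag{11}
$$

Otherwise, apply Lemma 8 at $v=v_j^*$, with $\bar v=1$ if $j=0$ and with $v^*_{j-1}<\bar v<H(v_j^*)$ if $j\ge1$. It yields $P(v_j^*-\eta,j)$. This contradicts the definition of $v_j^*$ if $v_j^*>0$, and the failure of $P(0,j)$ if $v_j^*=0$.

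By (11) and Lemma 1, $v^*_{k-i}\ge\alpha/\alpha_i$ successively for $i=1,\dots,k+1$. The last inequality says $\alpha\le\alpha_{k+1}$, a contradiction.

So $P(0,k)$ holds. Use it with the largest $\ell=2^m$ for which $C\ell(m+1)^k\le N$. This length is at least $cN/(\log N)^k$. ∎

The teams of Theorem 1 observe a fixed fraction of the engagement. With further logarithmic factors, that fraction can be brought close to one.

**Theorem 2.** *Let $\alpha,\varepsilon\in(0,1)$ and $K=\lceil74/(\alpha^2\varepsilon)\rceil$. For every $\ell=2^m$, a team of at most $C\ell(m+1)^{K-1}$ observers observes any target with $|x(0)|\le\ell R$ for all but a fraction $\varepsilon$ of $[0,\ell R]$. Here $C$ depends only on $\alpha,d,\varepsilon$.*

*Proof.* Take $\zeta=\alpha/2$ and $\eta=\zeta/30$. A team of depth 0 is empty. A team of depth $i\ge1$ uses a bounded list of guesses $(p,V)$, one of which is always correct. For each guess it deploys the observers of Lemma 4(a), and delivers teams of depth $i-1$ by Lemma 4(b). A team of depth $K$ then has the stated size.

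Fix the target's path. Let $[0,\ell]$ form generation 0. For each interval of generation $i<K$, select a team in place and a correct guess. The resulting far cells form generation $i+1$. The total lengths satisfy $F_0\ge F_1\ge\cdots\ge F_K$, and every time outside generation $K$ is observed.

Consider an interval $I$ of generation less than $K$, with mean velocity $U$. Either its near cells have total length at least $|I|/10$, or Lemma 3 gives $\int_I|u-U|\ge\zeta|I|/4$. In the second case,

$$
\int_I|u|^2-|I|\,|U|^2=\int_I|u-U|^2\ge\zeta^2|I|/16 .
$$

The near cells of all generations have disjoint interiors. The left sides above are nonnegative for every $I$, and they telescope to at most $\ell$. Hence

$$
KF_K\le\sum_{i<K}F_i\le(10+16/\zeta^2)\ell\le74\ell/\alpha^2 . \qquad∎
$$

**Corollary 1 (bounded region).** *Confine the target to a ball of radius $\ell R$. Let $N_f(\ell)$ be the least number of observers that guarantee a lower long-run fraction $f$ of observed time. As $\ell\to\infty$:*

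*(a) if $\alpha_{k+1}<\alpha<\alpha_k$, then $N_f(\ell)=\Theta(\ell\log^k\ell)$ for each sufficiently small fixed $f>0$;*

*(b) for every fixed $\alpha,f\in(0,1)$, $N_f(\ell)\le\ell(\log\ell)^{O(1)}$.*

*Proof.* For the upper bounds, round $\ell$ up to a power of two. Alternate two teams from $P(0,k)$ or from Theorem 2, each retracing its steps while the other works.

For the lower bound with $k\ge1$, put $L=\lfloor(\log\ell)/(10k)\rfloor$. The target makes successive runs of duration $\ell/2$ from Lemma 10, with fresh randomness and with $V_\emptyset$ aimed at the center. A run starting within $\ell/2$ of the center stays in the ball. It ends within $\max(v_0,1-v_0)\ell/2+\sqrt\ell$ of the center, which is at most $\ell/2$ for large $\ell$.

The expected observed fraction of each run is at most $C\big(\ell^{-1/2}+N/(\ell\log^k\ell)\big)$. Fatou's lemma gives the same bound for the expected lower long-run fraction. For $k=0$, use straight unit-speed runs. ∎

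**Corollary 2 (turn-limited target).** *Theorem 1 also holds if the target must fly at unit speed with turning radius at least $\varrho R$. The constants then depend on $\varrho$ as well.*

*Proof.* Only (b) with $k\ge1$ needs an argument. Scale the path of Lemma 10 to observation range $4\Lambda$, where $\Lambda\ge1$ is a large constant. On each slot $[i\Lambda,(i+1)\Lambda]$, this path is a segment of length $v_k\Lambda$.

The turn-limited target can join the ends of that segment, starting and finishing with its initial heading, by a path of length at most $v_k\Lambda+C\varrho$. For large $\Lambda$, adding one circle of radius at least $\varrho$ makes the length exactly $\Lambda$.

The new path depends nonanticipatively on the old one and stays within $2\Lambda$ of it. So observing the new path at range 1 implies observing the old one at range $4\Lambda$, and the scaled Lemma 10 applies. ∎

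## VII. Scenarios

Table I lists the first regimes. From (1), $\alpha_{k+1}^{-2}=\alpha_k^{-2}+4+4/(\alpha_k^{-2}-1)$ for $k\ge1$. The exponent therefore grows like $1/(4\alpha^2)$ as $\alpha\to0$.

**Table I. Order of the guaranteed observation time**

| Speed ratio | Order of $\mathcal V_N/R$ |
|---|---|
| $1/3<\alpha<1$ | $N$ |
| $\alpha_2\approx0.2722<\alpha<1/3$ | $N/\log N$ |
| $\alpha_3\approx0.2369<\alpha<\alpha_2$ | $N/\log^2N$ |
| $\alpha_4\approx0.2129<\alpha<\alpha_3$ | $N/\log^3N$ |

### A. Scenario A – Linear Observation

The examples of [1] use $\alpha=0.6$, $0.8$ and $0.7$. In each, the break speed is at least $3\alpha>1$. The observation time is linear in $N$, however the target maneuvers.

### B. Scenario B – One Zigzag

Let $\alpha=0.3$. The target can advance at mean speed $v_0\approx0.520$ while flying at unit speed on headings $\pm58.7^\circ$ from its mean course. Then $\beta\cos a\approx0.698>2\alpha$, so Lemma 9 applies. The value is of order $RN/\log N$, and no more elaborate maneuver lowers this order.

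### C. Scenario C – Two Zigzags

Let $\alpha=0.25$. Take $v_0\approx0.433$, $v_1=0.8$ and $v_2=0.99$. Since $H(v_0)=0.75<v_1$ and $H(v_1)\approx0.958<v_2$, a second zigzag fits inside the first. The value is of order $RN/\log^2N$.

## VIII. Conclusion

The order of the total observation time that $N$ slower, fully informed observers can guarantee against a maneuvering target has been found in every dimension $d\ge2$, for all speed ratios outside the sequence (1). The Decision Line of the fixed-course problem determines the answer: each nested maneuver that breaks out of it costs the observers one logarithm.

Two questions are left open. At $\alpha=\alpha_k$, Theorem 1 places the value only between the orders $RN/\log^kN$ and $RN/\log^{k-1}N$. The constants have also not been optimized, so the results describe growth with $N$ and do not size small teams.
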